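# Ratifiability from a single run

Claude

*Autonomous unpublished manuscript*

## Setup

The note *Relation to ratifiability* [R] studies an agent that learns Q-values in a problem whose payoffs depend on its own strategy. Its main result, Theorem 1, says that a strategy to which the agent converges with positive probability is weakly ratifiable modulo exploration. We give a short proof that uses no law of large numbers and no martingale convergence theorem. The conclusion concerns one fixed strategy, so it is enough to find *one* run, and *one* subsequence of its rounds, on which the Q-values are accurate. Fatou's lemma provides both.

Read literally, the theorem in [R] is false. We prove it under three conditions that [R] does not state:

- The policy converges locally uniformly, not merely pointwise, to a continuous limit.
- Every observation keeps occurring.
- The rewards have bounded variance.

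The proof in [R] tacitly relies on the first two, and the third stands in for the missing hypothesis of its law of large numbers. Examples 1–3 show that none of the three can simply be deleted. We do not need the assumption in [R] that the policy is continuous in each round.

Let $A$ and $O$ be finite sets of actions and observations. A *strategy* $p$ gives a distribution $p(o)$ on $A$ for each $o$, with probabilities $p(a,o)$. A *one-shot policy* is a map from tables $q\in\mathbb R^{A\times O}$ to strategies, and a *policy* is a sequence $(\pi_i)$ of one-shot policies. All maps are measurable.

In round $i$ the agent submits $P_i=\pi_i(Q_i)$, meets each observation at most once, and receives a reward $R_i$. A pair $(a,o)$ is *played* if $o$ occurs and is answered by $a$. The Q-value $Q_i(a,o)$ is the average reward over the earlier rounds in which $(a,o)$ was played, or a fixed initial value if there are none. A *run* is an outcome of the whole infinite sequence of rounds.

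Let $\mathcal F_i$ be the history before round $i$. Given $\mathcal F_i$ and the occurrence of $o$, the action is drawn from $P_i(o)$. Given also that this action is $a$, the reward has mean $U(a,o,P_i)$ and variance at most a constant $\sigma^2$. The variance bound is assumed throughout, except in Example 2. It holds, for instance, if rewards are bounded.

For a pair $(a,o)$, which we suppress in the notation, let $J_i$ indicate that $o$ occurs in round $i$, and let $I_i$ indicate that $(a,o)$ is played. Write $N_i=\sum_{t<i}I_t$ and $\xi_i=I_i\,(R_i-U(a,o,P_i))$. The model then says that

$$
\mathbb E[I_i\mid\mathcal F_i]=P_i(a,o)\,\mathbb E[J_i\mid\mathcal F_i],\qquad
\mathbb E[\xi_i\mid\mathcal F_i]=0,\qquad
\mathbb E[\xi_i^2\mid\mathcal F_i]\le\sigma^2\,\mathbb E[I_i\mid\mathcal F_i]. \tag{1}
$$

## Definitions of ratifiability

The following notions come from [R]. Let $\rho$ be a one-shot policy and $p$ a strategy.

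- $p$ is *weakly ratifiable modulo $\rho$-exploration* if $p=\rho(b)$ for a table $b$ such that, for every $o$,
$$
b(a,o)=U(a,o,p)\ \text{ for } a\in\operatorname{supp}p(o),\qquad
b(a,o)\le\min_{a'\in\operatorname{supp}p(o)}U(a',o,p)\ \text{ otherwise.} \tag{2}
$$
- $p$ is *weakly ratifiable* if $U(\cdot,o,p)$ is constant on $\operatorname{supp}p(o)$ for every $o$.
- $p$ is *strongly ratifiable modulo $\rho$-exploration* if $p=\rho(U(\cdot,\cdot,p))$.

In the first definition, [R] asks for $p=\rho(b)$ only on the support of $p$. This is equivalent, since probabilities sum to one.

We say that $\rho$ *prefers better actions* if $q(a,o)>q(a',o)$ implies $\rho(q)(a,o)\ge\rho(q)(a',o)$. This is a non-strict form of the informal preference hypothesis in [R].

Ratifiability is due to Jeffrey [J], and the third definition is an analogue of quantal response equilibrium [MP]. The closest published result is by Bell, Linsefors, Oesterheld and Skalse [BLOS]. They show, in a sequential setting, that value-based learners that become greedy can converge only to ratifiable policies. The last section compares the proofs.

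## Results

**Theorem 1.** *Let $\mathbf p$ be a strategy at which every $U(a,o,\cdot)$ is continuous. Assume that*

1. *$\pi_i(q_i)\to\pi_\infty(q)$ whenever $q_i\to q$;*
2. *$\pi_\infty$ prefers better actions;*
3. *with positive probability, $P_i\to\mathbf p$ and every observation occurs infinitely often.*

*Then $\mathbf p$ is weakly ratifiable modulo $\pi_\infty$-exploration.*

Assumption 1 is the same as locally uniform convergence to a continuous limit.

*Proof.* For each pair put $S_i=\sum_{t<i}\xi_t$ and $w_i=(1+N_i)^{-3/2}$. The weight $w_i$ is $\mathcal F_i$-measurable and nonincreasing in $i$, so (1) gives

$$
\mathbb E[w_{i+1}S_{i+1}^2]\le\mathbb E[w_i(S_i+\xi_i)^2]\le\mathbb E[w_iS_i^2]+\sigma^2\,\mathbb E[w_iI_i],
\qquad
\mathbb E[w_iJ_iP_i(a,o)]=\mathbb E[w_iI_i].
$$

The $k$-th play of the pair has weight $k^{-3/2}$, so $\sum_i w_iI_i<3$ on every run. Summing over $i$ yields $\sup_i\mathbb E[w_iS_i^2]\le3\sigma^2$ and $\mathbb E\sum_iw_iJ_iP_i(a,o)\le3$. By Fatou's lemma, almost surely

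$$
\liminf_{i\to\infty}\sum_{(a,o)}w_iS_i^2<\infty,
\qquad\text{and}\qquad
\sum_i w_iJ_iP_i(a,o)<\infty\ \text{ for every pair.} \tag{3}
$$

Fix one run that satisfies (3) and lies in the event of assumption 3. Choose an infinite set $T$ of rounds on which $w_iS_i^2$ is bounded for all pairs. Each pair falls into one of two cases.

- *It is played infinitely often.* For large $i$,
$$
Q_i(a,o)=\frac{S_i}{N_i}+\frac1{N_i}\sum_{t<i}I_t\,U(a,o,P_t).
$$
Along $T$ the first term is $O(N_i^{-1/4})$. The second is an average of numbers that tend to $U(a,o,\mathbf p)$. Hence $Q_i(a,o)\to U(a,o,\mathbf p)$ along $T$.
- *It is played finitely often.* Then $Q_i(a,o)$ and $w_i>0$ are eventually constant, so $\sum_iJ_iP_i(a,o)<\infty$ by (3). Since $J_i=1$ infinitely often, $\mathbf p(a,o)=0$.

Thus there is a table $b$ such that

$$
Q_i\to b\ \text{ along }T,\qquad b(a,o)=U(a,o,\mathbf p)\ \text{ whenever }\mathbf p(a,o)>0. \tag{4}
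$$

Assumption 1, with $q_i=Q_i$ on $T$ and $q_i=b$ elsewhere, gives $\mathbf p=\lim_{i\in T}\pi_i(Q_i)=\pi_\infty(b)$. Finally, if $\mathbf p(a,o)=0<\mathbf p(a',o)$, then assumption 2 forces $b(a,o)\le b(a',o)=U(a',o,\mathbf p)$. This is (2). ∎

The derivation of (4) used no property of the policy. For the usual learning rules, (4) lets us work with pointwise convergence after all. Call $\pi_i$ *monotone* if $\pi_i(q)(a,o)$ is nondecreasing in $q(a,o)$ and nonincreasing in every other entry of $q$. Softmax is monotone, as is $\varepsilon$-greedy with uniform tie-breaking.

**Corollary 2 (Monotone policies).** *In Theorem 1, replace assumption 1 by the assumption that the $\pi_i$ are monotone and converge pointwise to $\pi_\infty$.*

*(a) If $\pi_\infty$ is continuous, then $\mathbf p$ is weakly ratifiable modulo $\pi_\infty$-exploration.*

*(b) If $\pi_\infty(q)(o)$ is always supported on the maximizers of $q(\cdot,o)$, then $\mathbf p$ is weakly ratifiable.*

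*Proof.* Take $b$ and $T$ from (4), and fix $(a,o)$. Let $b^\varepsilon$ be $b$ with the entry $(a,o)$ raised by $\varepsilon>0$ and all other entries lowered by $\varepsilon$. For large $i\in T$, monotonicity gives $P_i(a,o)\le\pi_i(b^\varepsilon)(a,o)$. Hence

$$
\mathbf p(a,o)\le\pi_\infty(b^\varepsilon)(a,o). \tag{5}
$$

In case (a), let $\varepsilon\to0$. Then $\mathbf p\le\pi_\infty(b)$ entrywise, and equality holds because both are strategies. Condition (2) follows as before.

In case (b), if $a$ does not maximize $b(\cdot,o)$, the right side of (5) vanishes for small $\varepsilon$. So every $a\in\operatorname{supp}\mathbf p(o)$ satisfies $U(a,o,\mathbf p)=b(a,o)=\max_{a'}b(a',o)$. ∎

**Theorem 3 (Infinite exploration).** *Strengthen assumption 3 to say that, with positive probability, $P_i\to\mathbf p$ and every pair is played infinitely often. Under the other hypotheses of Theorem 1 or of Corollary 2(a), $\mathbf p$ is strongly ratifiable modulo $\pi_\infty$-exploration. Under those of Corollary 2(b), every action in $\operatorname{supp}\mathbf p(o)$ maximizes $U(\cdot,o,\mathbf p)$.*

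*Proof.* Choose the run in this smaller event. Every pair then falls into the first case, so $b=U(\cdot,\cdot,\mathbf p)$ in the proofs above. ∎

The last conclusion is strong ratifiability with ties allowed. We do not claim that actions outside the support are strictly worse.

Notes for generalization:

- If we assume only that $P_i\to\mathbf p$ with positive probability, the proof still gives $\mathbf p=\pi_\infty(b)$. Condition (2) then holds at every observation that recurs on the chosen run.
- The variance bound serves only to make $S_i/N_i\to0$ along a common subsequence for the pairs played infinitely often. Any other condition with this effect will do, such as i.i.d. integrable noise for each pair.
- The derivation of (4) needs only that $P_i$ is $\mathcal F_i$-measurable. So Theorem 1 extends to agents that use information beyond their Q-values, provided that $P_i-\pi_\infty(Q_i)\to0$ almost surely and $\pi_\infty$ is continuous. For continuous limits, this answers a question raised in [R].

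## Failure of the literal statement

Theorem 1 of [R] assumes that the $\pi_i$ are continuous and converge pointwise to a limit that prefers better actions, that $U$ is continuous near $\mathbf p$, and that $P_i\to\mathbf p$ with positive probability. Each example below meets these hypotheses and two of our three added conditions, yet the conclusion fails.

In all of them $A=\{1,2\}$, the initial Q-values are $0$, and action 2 pays $0$. At the observation under discussion, $x$ is the probability of action 1 and $d=q(1)-q(2)$. Softmax is the rule $x=s(d)=1/(1+e^{-d})$. Examples 1 and 2 have a single observation, which occurs in every round.

**Example 1 (Pointwise convergence is not enough).** Let action 1 pay $3-4x$. Take a continuous $h:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and $0$ outside $(0,3)$, and let $\pi_i$ choose

$$
x=s(d)+h(i\cdot d)\left(\tfrac34-s(d)\right).
$$

For fixed $d$ we have $h(i\cdot d)=0$ eventually, so $\pi_\infty$ is softmax.

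With probability $1/2$, action 1 is taken in round 1 and pays $1$. From then on, both actions pay $0$ as long as $x=3/4$. During this time $d=1/N_i$, where $N_i$ counts the plays of action 1. So $x$ stays at $3/4$ as long as $2N_i-i\ge0$. This quantity is $0$ at $i=2$ and moves by $+1$ or $-1$ with probabilities $3/4$ and $1/4$. With probability $2/3$ it never becomes negative.

Hence $P_i\to\mathbf p=(3/4,1/4)$ with probability at least $1/3$. But (2) forces $b=(0,0)$, and $\pi_\infty(b)=(1/2,1/2)\ne\mathbf p$.

In the same problem, the monotone policy $x=\frac12+\frac14\max(-1,\min(1,i\cdot d))$ converges to the same $\mathbf p$ whenever action 1 is taken in round 1. Its pointwise limit is also uniform at $(0,0)$. So continuity of $\pi_\infty$ cannot be dropped from Corollary 2(a).

**Example 2 (Finite means are not enough).** Put $\delta=|x-s(1)|$. If $\delta=0$, action 1 pays $0$. Otherwise it pays $1-1/\delta$ with probability $\delta$ and $1$ with probability $1-\delta$. Thus $U\equiv0$. Let $\pi_i$ choose $x=(1-2^{-i})s(d)+2^{-i-1}$, which converges uniformly to softmax.

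With positive probability, action 1 is taken in round 1 and pays $1$. While it keeps paying $1$, we have $d=1$ and $0<\delta<2^{-i}$ in round $i$. So with positive probability it always pays $1$, and then $x\to s(1)$. But (2) forces $b=(0,0)$, and $s(0)\neq s(1)$.

**Example 3 (Observations must recur).** Let the agent use softmax in every round. The environment presents $o'$ with probability $|p(1,o)-\frac12|$ and presents $o$ otherwise. Action 1 pays $0$ at $o$ and $1$ at $o'$. The agent stays uniform at $o$, so $o'$ never occurs, and the agent stays uniform at $o'$ too. But (2) forces $b(\cdot,o')=(1,0)$, where softmax is not uniform.

## Earlier proofs of Theorem 1

The overall plan, which is to take a limit $b$ of the Q-values and apply $\pi_\infty$ to it, comes from [R]. That proof asserts almost sure convergence of the Q-values by appeal to the strong law of large numbers. The rewards are neither independent nor identically distributed, however, and the sample sizes are random. The standard way to complete the argument uses a martingale strong law, together with the conditional Borel–Cantelli lemma to show that actions in the support are played infinitely often. In [BLOS, Appendix A], convergence of the Q-values is derived from a stochastic approximation lemma in [SJLS], which also carries a variance condition. That route handles sequential problems and update rules that we do not treat.

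The proof above is simpler because it never shows that the Q-values converge, a fact that the theorem does not assert. A bound on expectations at fixed times is therefore enough. There is no maximal inequality, stopping time or summation by parts. The single pathwise bound $\sum_iw_iI_i<3$ both controls the noise and shows that actions in the support recur.

The individual estimates are classical. Telescoping a second moment against decreasing weights is the computation behind the inequalities of Hájek and Rényi [HR] and Chow [C]. The second half of (3) is a familiar way to prove one direction of Lévy's conditional Borel–Cantelli lemma. Sharper normalized bounds for adaptively sampled means, with fixed reward distributions and higher moments, are in [SRR]. The comparison in Corollary 2 is the device used in Pólya's theorem on convergent distribution functions [P]. What we add is the reduction to one subsequence of one run, and the corrected statement with its counterexamples.
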